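# Entanglement order of evolving quantum states: from incomparability to a single ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Two bipartite pure states are in general incomparable: local operations and classical communication turn neither into the other. We ask whether incomparability survives the two complexity-parameter flows studied by Shekhar and Shukla. Under isotropic diffusion of the state, the ensemble grown from the state of smaller purity becomes convertible, sample by sample, into the other ensemble. This takes a time at most $(2/\beta N)[\log(N/\Delta P)+O(1)]$, where $N$ is the dimension, $\beta$ the Dyson index and $\Delta P$ the purity difference. Distinct spectra of equal purity never become comparable. For the eigenstates of a diffusing Hamiltonian of fixed size, started from a fixed or Gaussian matrix, the late-time order is decided by one explicit number per ensemble, unless the two numbers tie. When one subsystem is fixed and the other grows, with the initial Hamiltonians bounded, both flows obey the same criterion for the onset of order. It compares two Harish-Chandra–Itzykson–Zuber integrals and is sharp for almost every pair of limiting initial data.

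## I. Introduction

No single number describes the entanglement of a pure state. By Nielsen's theorem [2], one state can be converted into another by local operations and classical communication (LOCC) exactly when their Schmidt spectra are related by majorization. Two large random states are typically not so related [3]. A total order is recovered in the limit of many copies, where the von Neumann entropy decides [4].

Shekhar and Shukla [1] describe the response of entanglement to changing system conditions by a diffusion of the Hamiltonian and a diffusion of its eigenstates. They suggest that the parameter driving the evolution can be used to compare the entanglement of different eigenstates. This raises three questions:

(i) Can the evolution make incomparable states comparable, so that all measures of entanglement agree?

(ii) If so, which feature of the initial condition decides the direction?

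(iii) At what value of the parameter does the order appear?

The closest comparison theorems we know start from data that are already ordered. They concern noncentral Wishart spectra [5, 6] and Young diagrams [7]. Studies of the Mpemba effect determine the late-time sign of a chosen observable from the slowest mode [8, 9, 10], and Bao and Liu [9] also formulate a measure-independent effect through the LOCC order of individual states. We borrow the slow-mode idea. By itself it gives a time that depends on the observable, whereas question (i) needs one time for all monotone observables, including indicators of exponentially rare events. McSwiggen and Novak [11] characterize majorization by inequalities between orbital integrals at every argument. We find that the same inequalities, restricted to a shrinking simplex, govern the flows.

The material is arranged as follows. Section II defines the order and the flows, and Section III gives a sufficient condition for the order. Sections IV and V answer (i) and (ii) for the diffusing state and for eigenstates respectively. Section VI answers (iii) for a large environment, with one technical proof deferred to the Appendix. Section VII lists open questions.

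## II. Definitions: state matrix, entanglement order and the two flows

Let $2\le N_A\le N_B$ and $N=N_AN_B$. A state is an $N_A\times N_B$ matrix $C$ of unit Frobenius norm $\|C\|$, real for $\beta=1$ and complex for $\beta=2$. The states form the unit sphere of a real space of dimension $D=\beta N$, with scalar product $\langle X,X'\rangle=\operatorname{Re}\operatorname{Tr}X^\dagger X'$. We set $\alpha=2/\beta$ and $\gamma=\beta N/2$.

The Schmidt eigenvalues $x_1\ge\dots\ge x_{N_A}$ are the eigenvalues of $\rho=CC^\dagger$, and $\sigma_i=\sqrt{x_i}$. The purity $P=\sum_ix_i^2$ determines the second Rényi entropy $R_2=-\log P$. A function of $C$ is *invariant* if it depends only on $x$. Throughout, $U$ and $V$ are Haar orthogonal ($\beta=1$) or unitary ($\beta=2$) matrices, acting by $C\mapsto UCV$.

Under the uniform measure $\pi$ on states, $x$ has density proportional to
$$\prod_ix_i^{\beta(N_B-N_A+1)/2-1}\prod_{i<j}(x_i-x_j)^\beta .\tag{1}$$
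The mean purity is $\bar P=(N_A+N_B+\alpha-1)/(N+\alpha)$. The standard bounds on Gaussian singular values [12] give
$$\int\|\rho-1/N_A\|_{\rm op}^k\,d\pi\le C_kN^{-k/2}.\tag{2}$$
All densities of ensembles below are taken relative to $\pi$.

**The order.** Put $S_k=x_1+\dots+x_k$, and write $x\prec x'$ if $S_k(x)\le S_k(x')$ for all $k$. For two ensembles, write $\mathcal E\to\mathcal E'$ if their samples can be coupled so that $x\prec x'$ almost surely. By [2], each sample of $\mathcal E$ is then convertible with certainty into its partner. Every entanglement monotone is therefore stochastically larger in $\mathcal E$.

By Strassen's theorem [13], $\mathcal E\to\mathcal E'$ is equivalent to $\mathbb E_{\mathcal E}f\le\mathbb E_{\mathcal E'}f$ for all *test functions*
$$f=\varphi(S_1,\dots,S_{N_A-1}),\qquad\varphi\text{ smooth},\quad\partial_k\varphi\ge0 .$$

**(i) Diffusion of the state.** The generator is $\mathcal G=\frac14\Delta$, with $\Delta$ the Laplacian of the sphere. On invariant functions,
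$$\mathcal G=\sum_{i,j}(x_i\delta_{ij}-x_ix_j)\partial_i\partial_j+\beta\sum_i\Big(\sum_{j\ne i}\frac{x_i}{x_i-x_j}+\frac{N_B-N_A+1}2-\frac N2x_i\Big)\partial_i .$$
This is the Schmidt dynamics of [1] with $t=\Lambda$, the constant in the drift being the one that conserves the trace. Let $\mathcal E_t^\lambda$ be the ensemble started from the spectrum $\lambda$. Spherical harmonics of degree $2m$ decay at the rate $\gamma_m=m(\gamma+m-1)$. In particular
$$\mathcal GP=-\gamma_2(P-\bar P).\tag{3}$$

**(ii) Diffusion of the Hamiltonian.** With $t=Y-Y_0$ and the free constant $\gamma$ chosen as above, the Hamiltonian flow of [1] has the solution
$$H(t)=e^{-\gamma t}H_0+\sqrt{1-e^{-2\gamma t}}\;G .$$
Here $G$ is an independent $N\times N$ GOE or GUE matrix, with density proportional to $e^{-\gamma\operatorname{Tr}G^2/2}$ and eigenvalues $E_1<\dots<E_N$. Let $\mathcal E_t^{H_0,k}$ be the ensemble of the $k$-th eigenstate of $H(t)$.

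We treat the two flows separately and do not assume that one follows from the other. For both, a convenient clock is
$$s=Ne^{-\gamma t},$$
which decreases with $t$. The *ordering time* $T$ of two evolving ensembles is the infimum of those $t_0$ for which $\mathcal E_t\to\mathcal E_t'$ at every $t\ge t_0$.

## III. Comparison of state ensembles: a sufficient condition

For invariant Lipschitz functions we have, almost everywhere,
$$\Gamma(f,g):=\tfrac14\nabla f\cdot\nabla g=\sum_{i<j}x_ix_j\,\partial_{ij}f\;\partial_{ij}g,\qquad\partial_{ij}=\partial_i-\partial_j .\tag{4}$$
A test function is Lipschitz on the sphere and satisfies $\partial_{ij}f=\sum_{k=i}^{j-1}\partial_k\varphi\ge0$ for $i<j$. Reading a correlation inequality from the sign of $\Gamma$ is a familiar device [14]. The next lemma shows that it tolerates perturbations of the purity, with a constant independent of dimension.

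**Lemma 1.** *There is an absolute $c_0>0$ with the following property. Let the Schmidt densities $L,L'$ of $\mathcal E,\mathcal E'$ satisfy*
$$L'-L=-\mathcal G(KP+R),$$
*with $K>0$ and $R$ smooth and invariant. Suppose that $R$, as a function of $\sigma$, has a $C^4$ extension to the unit ball of $\mathbb R^{N_A}$ that is invariant under permutations and sign changes. If its fourth partial derivatives are at most $c_0K$ in modulus, then $\mathcal E\to\mathcal E'$.*

*Proof.* Fix $i<j$ and all other coordinates. Write $(\sigma_i,\sigma_j)=\tau(\cos\vartheta,\sin\vartheta)$ with $0\le\vartheta\le\pi/4$. By symmetry, the cubic Taylor polynomial of $R$ at $\sigma_i=\sigma_j=0$ depends only on $\tau$. Hence $|\partial_\vartheta^2R|\le Cc_0K\tau^4$, with $C$ absolute.

Symmetry also forces $\partial_\vartheta R=0$ at $\vartheta=0$ and $\vartheta=\pi/4$. Therefore
$$|\partial_\vartheta R|\le C'c_0K\tau^4\sin4\vartheta,\qquad\text{while}\qquad\partial_\vartheta P=-\tau^4\sin4\vartheta .$$
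For $c_0\le1/C'$, the function $\Phi=KP+R$ does not increase as $x_i$ and $x_j$ are equalized. Thus $\partial_{ij}\Phi\ge0$. Integrating by parts on the sphere and using (4),
$$\int f(L'-L)\,d\pi=\int\Gamma(f,\Phi)\,d\pi\ge0$$
for every test function. ∎

## IV. Schmidt eigenvalue dynamics: ordering by the purity

**Theorem 1.** *Let $\lambda\ne\mu$ be Schmidt spectra, and put $\Delta P=P(\mu)-P(\lambda)$.*

*(a) If $\Delta P>0$, then $\mathcal E^\lambda_t\to\mathcal E^\mu_t$ whenever $s\le c\,\Delta P$, where $c>0$ is an absolute constant. Hence*
$$T\le\frac2{\beta N}\log\frac N{c\,\Delta P}.$$

*(b) If $\Delta P\le0$, then $\mathcal E^\lambda_t\to\mathcal E^\mu_t$ holds at no time.*

*(c) Let $\lambda,\mu$ be fixed and padded with zeros, with $\Delta P>0$ and $\lambda_1>\mu_1$. For all large $N_A$ and all $N_B\ge N_A$, one has $T\ge\frac2{\beta N}\log(N\lambda_1)$.*

For example, take a single Bell pair, $\lambda=(\frac12,\frac12,0,\dots)$. Let $\mu_1=\frac34$, with the other $\mu_i$ equal. The von Neumann entropy of $\mu$ exceeds $\frac14\log(N_A-1)$, a volume law. Yet $\Delta P>\frac1{16}$, so the Bell pair overtakes $\mu$ in every entanglement monotone.

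### A. Expansion of the density

Let $C$ have spectrum $\lambda$, and let $\Xi$ be a uniform unit vector with $\langle C,\Xi\rangle=0$. Laplace's formula [15] expresses the zonal harmonic of degree $d$, normalized to $1$ at $C$, as $X\mapsto\mathbb E\langle C+i\Xi,X\rangle^d$. Here the real scalar product is extended bilinearly.

Averaging the heat kernel over $U,V$ gives the Schmidt density
$$L^\lambda=\sum_{m\ge0}L^\lambda_m,\qquad L_m^\lambda(\sigma)=e^{-\gamma_mt}\,n_{2m}\;\mathbb E\langle C+i\Xi,\,UX_\sigma V\rangle^{2m}.\tag{5}$$
The matrix $X_\sigma$ is diagonal with entries $\sigma_i$. The number $n_d$ of independent harmonics of degree $d\ge2$ satisfies
$$n_d\,d!=(D+2d-2)\prod_{j=-1}^{d-3}(D+j)\le D^de^{d(d-1)/2D}.$$
Consequently
$$e^{-\gamma_mt}n_{2m}\le\theta_m\frac{(\beta^2sN)^m}{(2m)!},\qquad\theta_m=e^{-m(m-1)t+m(2m-1)/D}.\tag{6}$$
For $t\ge4/D$ we have $\theta_2\le1$, and $\theta_m\le e^{-2t}$ for $m\ge3$. For fixed $m$ and $s$, as $N\to\infty$, the two sides of (6) are asymptotically equal and $\theta_m\to1$.

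On the sphere, the invariant polynomials of degree at most four are spanned by $1$ and $P$. Hence $L_0^\lambda=1$, $L_1^\lambda=0$, and
$$L_2^\lambda=e^{-\gamma_2t}\,\frac{(P(\lambda)-\bar P)(P-\bar P)}{\operatorname{Var}_\pi P}.\tag{7}$$
Also,
$$\Gamma(P,P)=4\sum_ix_i(x_i-P)^2\le4\|\rho-1/N_A\|^2_{\rm op}.\tag{8}$$
By (2) and (3), $\operatorname{Var}_\pi P=\gamma_2^{-1}\int\Gamma(P,P)\,d\pi=O(N^{-2})$, with an absolute constant.

For the higher terms we use the Gaussian comparison of Marcus and Pisier [16]. An $n\times n$ Gaussian matrix with entries of variance $1/n$ is a Haar matrix times an independent positive matrix. The latter has mean $c_n\mathbb 1$, and Hölder's inequality with the second and fourth moments gives $c_n\ge1/2$. By Jensen's inequality, replacing a Haar matrix by a Gaussian one costs at most $4^m$ in the $2m$-th moment of a seminorm.

For unit matrices $X,X'$ this gives
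$$\mathbb E\langle X,UX'V\rangle^{2m}\le\frac{4^m(2m-1)!!}{N_B^m}\,\mathbb E\|X^\dagger UX'\|^{2m},\qquad\mathbb E\|X^\dagger UX'\|^{2m}\le\min\Big(1,\frac{4^m(2m-1)!!}{N_A^m}\Big).$$
Each $L_m^\lambda$ is a polynomial in $\sigma$, invariant under permutations and sign changes. Split $\sigma$ into real and imaginary parts, and use (6) together with $((2m-1)!!)^2\le(2m)!$. For $m\ge2$ and complex $\sigma$ with $\|\sigma\|\le2$, we obtain
$$|L_m^\lambda(\sigma)|\le\theta_m\,(c_1s)^m\min(1,\,N_A^m/m!),\tag{9}$$
with $c_1$ absolute.

### B. Proof of Theorem 1

*(a)* For small $c$, the assumption implies $t\ge4/D$ and $c_1s\le\frac12$. By (5) and (7), $L^\mu-L^\lambda=-\mathcal G(KP+R)$, where
$$K=\frac{e^{-\gamma_2t}\Delta P}{\gamma_2\operatorname{Var}_\pi P}\ge c_2\frac{e^{-2t}s^2\Delta P}{\gamma_2},\qquad R=\sum_{m\ge3}\frac{L_m^\mu-L_m^\lambda}{\gamma_m}.$$
By (9) and Cauchy's estimates, the fourth derivatives of $R$ on the real unit ball are at most $c_3e^{-2t}s^3/\gamma_2$. The constants $c_2,c_3$ are absolute. Lemma 1 applies once $s\le(c_0c_2/c_3)\Delta P$.

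*(b)* By (3), the mean purities at time $t$ differ by $e^{-\gamma_2t}\Delta P$. The order therefore requires $\Delta P\ge0$.

Suppose that $\Delta P=0$ and the order holds. The coupled samples then have $x\prec x'$ and equal purities, which forces $x=x'$. So every invariant harmonic has the same mean in both ensembles, and hence the same value at $\lambda$ and $\mu$. Every symmetric polynomial is a finite sum of such harmonics. This gives $\lambda=\mu$, a contradiction.

*(c)* Fix $s<1/\lambda_1$ and evaluate (5) at a product state. As $N_A\to\infty$,
$$\sqrt N\,\langle C+i\Xi,UX_\sigma V\rangle\;\Rightarrow\;\zeta_1+i\zeta_2,\qquad\zeta_1=\operatorname{Re}\sum_i\sqrt{\lambda_i}\,g_ig_i' .$$
The $g_i,g_i'$ are independent real or complex standard Gaussians, and $\zeta_2$ is an independent real Gaussian of variance $1/\beta$.

Write the random unit vectors as normalized Gaussian vectors. This shows that the even moments of the real part are at most those of $\zeta_1$, and that the imaginary part is uniformly sub-Gaussian. Since $\mathbb Ee^{\beta\sqrt{s'}\zeta_1}=\prod_i(1-s'\lambda_i)^{-\beta/2}$ is finite for $s<s'<1/\lambda_1$, the series (5) is dominated. Therefore
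$$L^\lambda(1,0,\dots,0)\to\mathbb E\cosh\big(\beta\sqrt s\,(\zeta_1+i\zeta_2)\big)=e^{-\beta s/2}\prod_i(1-s\lambda_i)^{-\beta/2}.\tag{10}$$
The same formula holds for $\mu$. For $s$ close to $1/\lambda_1$, the limit for $\lambda$ is the larger one. For large $N_A$, the increasing event $\{x_1>1-\eta\}$ with small $\eta$ is then more likely under $\mathcal E_t^\lambda$, and the order fails. ∎

## V. Eigenstates of the Hamiltonian: ordering by a single functional

The traceless Hamiltonians split into orthogonal sectors. Sectors $A$, $B$ and $I$ are spanned by $X\otimes1$, $1\otimes X'$ and $X\otimes X'$ respectively, with $X,X'$ traceless and self-adjoint. For $\beta=1$ these factors are real, and there is a fourth sector $O$, spanned by products of two real antisymmetric matrices.

Let $w_J$ be the mean squared norm of the component of $H_0$ in sector $J$, divided by the dimension of that sector. Define
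$$W(H_0)=\frac{w_A-w_I}{N_B}+\frac{w_B-w_I}{N_A}+\delta_{\beta1}\frac{w_I-w_O}2 .\tag{11}$$
The first two terms compare the typical local coupling with the typical interaction coupling. With $\bar E_k$ the average of the $E_j$ over $j\ne k$, define also
$$\kappa_k=\mathbb E\Big[(E_k-\bar E_k)^2+\frac{\sum_{j\ne k}(E_j-\bar E_k)^2}{(N-1)\,(1+\beta(N-1)/2)}\Big]>0 .$$

**Theorem 2.** *Fix $N_A,N_B$. Let $H_0,H_0'$ be deterministic, or Gaussian with arbitrary means and covariances. If*
$$\kappa_kW(H_0)<\kappa_{k'}W(H_0'),$$
*then for all sufficiently large $t$ one has $\mathcal E_t^{H_0,k}\to\mathcal E_t^{H_0',k'}$, and the reverse relation fails.*

The choice $H_0=0$ gives the Haar ensemble. Thus all eigenstates eventually lie above the Haar ensemble if $W<0$, and below it if $W>0$.

*Proof.* We may take $H_0$ traceless. The eigenstates of $H(t)$ are those of $G+\varepsilon H_0$, where $\varepsilon=(e^{2\gamma t}-1)^{-1/2}$. Let $G_\psi$ be $G$ conditioned on having $\psi$ as its $k$-th eigenvector. The eigenstate, given a random sign or phase, has density
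$$p(\psi)=\mathbb E\,\mathcal L(G_\psi),\qquad\mathcal L(G)=\exp\big(\gamma\varepsilon\operatorname{Tr}H_0G-\tfrac12\gamma\varepsilon^2\operatorname{Tr}H_0^2\big).\tag{12}$$
For orthogonal or unitary $Q$, the matrix $G_{Q\psi}$ has the law of $QG_\psi Q^\dagger$. Gaussian tails justify differentiation under the expectation, so $p$ is jointly smooth in $(\varepsilon,\psi)$ for small $\varepsilon$.

Decompose
$$G_\psi=\bar E_k+(E_k-\bar E_k)\psi\psi^\dagger+G^\circ .\tag{13}$$
Given the eigenvalues, $G^\circ$ is centered and has scalar covariance on the traceless self-adjoint operators of $\psi^\perp$. That space has dimension $(N-2)(1+\beta(N-1)/2)$. Writing $[X]=\psi^\dagger X\psi$, the projection of $H_0$ onto it has squared norm
$$\operatorname{Tr}H_0^2-2[H_0^2]+\frac{N-2}{N-1}[H_0]^2 .$$
Hence, through order $\varepsilon^2$, $p$ equals $\frac12\gamma^2\varepsilon^2\kappa_k\,\mathbb E[H_0]^2$ plus constants and quadratic forms in $\psi$. Averaging over $U,V$ turns the quadratic forms into constants.

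The sectors are inequivalent irreducible representations of the local group. By Schur's lemma, the average of $\mathbb E[H_0]^2$ is $\sum_Jw_J\|(\psi\psi^\dagger)_J\|^2$. For $J=A,B,O$ these squared norms are
$$\frac{P-1/N_A}{N_B},\qquad\frac{P-1/N_B}{N_A},\qquad\frac{1-P}2,$$
and their sum over all sectors is $1-1/N$. The coefficient of $P$ is therefore (11). Normalization fixes the constant, so the Schmidt density is
$$L=1+\tfrac12\gamma^2\varepsilon^2\,\kappa_kW(H_0)\,(P-\bar P)+O(\varepsilon^3)\tag{14}$$
in every $C^j$ norm.

The remainder has mean zero. By elliptic regularity on the sphere, its image under $\mathcal G^{-1}$ is $O(\varepsilon^3)$ in $C^4$. Restrict that image to diagonal matrices and extend it to the ball by a radial cutoff. Then $L'-L=-\mathcal G(KP+R)$, where $K$ is a positive multiple of $\varepsilon^2$ and $R=O(\varepsilon^3)$ in $C^4$. Lemma 1 gives the order. By (14) the mean purities differ, so the reverse order fails. ∎

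**Independent entries.** Let $H_0$ have centered independent entries. Average their variances separately over four classes: the diagonal entries, those changing only the $A$ label, those changing only the $B$ label, and those changing both. Call the averages $v_0,v_A,v_B,v_{AB}$. Counting dimensions gives
$$w_A=\frac{\alpha(v_0+N_Av_A)}{N_A+\alpha},\qquad w_I=\frac{\alpha^2(v_0+N_Av_A+N_Bv_B)+\alpha Nv_{AB}}{(N_A+\alpha)(N_B+\alpha)},\qquad w_O=2v_{AB},$$
and similarly for $w_B$. Hence $W$ is a positive multiple of
$$(\alpha+1)(v_0/\alpha-v_{AB})+(N_A-1)(v_A-v_{AB})+(N_B-1)(v_B-v_{AB}).$$

The quantum random energy model of [1] flips one spin at a time. It has $v_{AB}=0$, so under the flow its eigenstates approach the Haar ensemble from below.

If instead $v_{AB}$ exceeds $v_0/\alpha$, $v_A$ and $v_B$, then $W<0$. The flow keeps the entries centered and independent. So in every dimension there are Gaussian ensembles with centered independent entries whose eigenstates, at every level $k$, lie strictly above the Haar ensemble. Their mean entropies exceed the Haar (Page) value, which is therefore not the maximum of this family.

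## VI. Critical value of the complexity parameter: a large environment

We now fix $N_A$ and let $N_B\to\infty$. To each ensemble we attach a traceless $N_A\times N_A$ matrix $a$.

- For the diffusion from a fixed spectrum $\lambda$, take $a=N_A\operatorname{diag}(\lambda)-1$.
- For eigenstates, let $H_0$ be deterministic, traceless and bounded in operator norm. Assume that $\operatorname{Tr}_BH_0/N_B\to h$, and that $E_k\to e$ in probability, as happens when $k/N$ converges. Take $a=eh$.

Let $x^*$ be the uniform spectrum and $r=\|x-x^*\|$. Define
$$I_a(x)=\mathbb E_U\exp\Big(\frac\beta2\operatorname{Tr}\big(aU\operatorname{diag}(x)U^\dagger\big)\Big).$$
For $\|a\|<\|b\|$, put
$$s_-=\sup\{s:\ I_{sa}(x)<I_{sb}(x)\text{ for all }x\ne x^*\},\qquad s_+=\sup\{s:\ I_{sa}(x)\le I_{sb}(x)\text{ for all }x\}.$$
Since $I_{sa}(x)$ depends on $(s,x)$ only through $s(x-x^*)$, each condition holds on an interval of $s$ starting at zero. These thresholds have three properties.

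1. **They are positive.** Indeed $I_a=1+c\|a\|^2r^2+O(\|a\|^3r^3)$ with $c>0$.

2. **$s_+$ is finite exactly when $a\not\prec b$.** This is the characterization in [11]. If $a\prec b$, convexity of $a\mapsto I_a$ gives $s_+=\infty$. Otherwise take $x$ uniform on $k$ entries, for which $s^{-1}\log I_{sa}\to\frac\beta{2k}\sum_{i\le k}a_i$.

3. **$s_-=s_+$ for almost every pair.** The function $\tau\mapsto I_{\tau b}(x)$ increases strictly for $\tau>0$ and $x\ne x^*$. The open intervals $(s_-,s_+)$ belonging to the pairs $(a,\tau b)$ are therefore disjoint, and only countably many are nonempty. Fubini's theorem gives the claim.

**Theorem 3.** *Let $N_A$ be fixed. Let $\mathcal E_t,\mathcal E_t'$ be ensembles of either kind above, with matrices $a,b$ satisfying $\|a\|<\|b\|$. Let $N_B\to\infty$ with $Ne^{-\gamma t}\to s\in(0,\infty)$. For all large $N_B$, the relation $\mathcal E_t\to\mathcal E_t'$ holds if $s<s_-$ and fails if $s>s_+$.*

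*For two diffusing states with $s_-=s_+=s_*<\infty$, the ordering time is*
$$T=\frac2{\beta N}\Big(\log\frac N{s_*}+o(1)\Big).$$

The theorem rests on the following lemma, proved in the Appendix.

**Lemma 2.** *Fix $N_A$. Let $F_N=L'-L$ be differences of Schmidt densities. Suppose that, as functions of $\sigma$ on the unit sphere, they are bounded in $C^3$ and converge to $F$, with $F(x^*)=0$.*

*(a) If $F\ge cr^2$ for some $c>0$, the order holds for large $N_B$.*

*(b) If $F$ is negative somewhere, the order fails for large $N_B$.*

*Proof of Theorem 3.* For the first assertion, it suffices to show that each density is bounded in $C^3$ and converges to $I_{sa}$. Lemma 2 then applies to $F=I_{sb}-I_{sa}$, whose Hessian at $x^*$ is positive because $\|a\|<\|b\|$.

*Diffusing state.* The bound (9), with the factor $N_A^m/m!$, dominates the series (5). With Cauchy's estimates it also gives the $C^3$ bound.

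Given $U$, the real and imaginary parts of $\sqrt N\langle C+i\Xi,UX_\sigma V\rangle$ converge, with all moments, to independent centered Gaussians. Their variances are $(z+1)/\beta$ and $1/\beta$, where $z=\operatorname{Tr}(aU\operatorname{diag}(x)U^\dagger)$. The $2m$-th moment thus tends to $(2m-1)!!\,(z/\beta)^m$. Hence $L_m\to\mathbb E_U(\beta sz/2)^m/m!$, and these terms sum to $I_{sa}$.

*Eigenstates.* In (12) we now have $\gamma\varepsilon\to\beta s/2$. If $Q-1$ has rank at most $N_A$, then $M=Q^\dagger H_0Q-H_0$ has bounded rank and norm, and
$$p(Q\psi)=\mathbb E\big[\mathcal L(G_\psi)\,e^{\gamma\varepsilon\operatorname{Tr}MG_\psi}\big].\tag{15}$$
Any two unit vectors are related by such a $Q$. Comparing $\psi$ with a uniformly random vector therefore gives
$$\sup_\psi\mathbb E\,\mathcal L(G_\psi)^2\le\mathbb E\big[\mathcal L(G)^2e^{C\|G\|_{\rm op}}\big]=O(1).$$
The last step uses $\mathbb E\mathcal L(G)^4=\exp(6\gamma\varepsilon^2\operatorname{Tr}H_0^2)=O(1)$ and the bounded exponential moments of $\|G\|_{\rm op}$.

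Rotations of $\sigma$ are implemented by such matrices $Q$. Derivatives of $\operatorname{Tr}MG_\psi$ along them are $O(\|G\|_{\rm op})$, so (15) gives the $C^3$ bound.

By (13), $\operatorname{Tr}MG_\psi-e\,\psi^\dagger M\psi\to0$ in probability, uniformly in $\psi$ and $Q$. Indeed $\bar E_k\to0$ and $\mathbb E(\operatorname{Tr}MG^\circ)^2=O(1/N)$. So (15) yields, uniformly,
$$p(\psi')=p(\psi)\exp\Big(\frac{\beta se}2\big(\psi'^\dagger H_0\psi'-\psi^\dagger H_0\psi\big)\Big)+o(1).$$
Integrate over uniform $\psi$. Since $p$ is bounded, $\int p\,d\pi=1$ and $\psi^\dagger H_0\psi\to0$ in probability, we get
$$p(\psi')=\exp\big(\tfrac12\beta se\,\psi'^\dagger H_0\psi'\big)+o(1).$$
For $\psi'=UX_\sigma V$, the mean of $\psi'^\dagger H_0\psi'$ over $V$ tends to $\operatorname{Tr}(hU\operatorname{diag}(x)U^\dagger)$, and its variance is $O(1/N_B)$. Averaging over $U$ gives $I_{seh}$.

*Ordering time.* Failure at every fixed $s>s_*$ gives the lower bound on $T$. For the upper bound, suppose the order failed along a sequence with $s\le s_*-\eta$. By Theorem 1(a), these values of $s$ stay above $c\,\Delta P$. A convergent subsequence then contradicts the first assertion. ∎

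## VII. Conclusion

Both flows create an entanglement order between initial conditions that had none. For a diffusing state, the eventual ranking is by the second Rényi entropy. For eigenstates in fixed dimension, it is by $\kappa_kW(H_0)$, apart from ties. In a large environment, the passage from Nielsen's order to the quadratic ranking follows the same orbital integrals for both flows.

The order appears late, when both Schmidt laws are already close to the Haar law. The differences between mean entropies are then small. What the theorems establish is that all monotone observables differ in the same direction, rare events included.

Two questions remain open. For $N_A=N_B\to\infty$, Theorem 1 locates $T$ within $O(1/N)$ when $\lambda_1>\mu_1$, but does not determine the constant. Equation (10) suggests the first sign change of $\prod_i(1-s\lambda_i)-\prod_i(1-s\mu_i)$, and we have not proved that the order holds below it. The case of a tie in Theorem 2 is also undecided.

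## Appendix: proof of Lemma 2

Integrals are with respect to $\pi$, and constants do not depend on $N_B$.

*(b)* By continuity, choose $y$ with distinct positive entries and $F(y)<0$. On the increasing set $\mathcal U=\{x:y\prec x\}$, the product $\prod_ix_i$ has its unique maximum at $y$. Every neighbourhood of $y$ in $\mathcal U$ has positive volume. By (1), the measure $\pi(\cdot\,|\,\mathcal U)$ concentrates at $y$. Hence $\int_{\mathcal U}F_N<0$ for large $N_B$.

*(a)* We have $r^2=P-1/N_A$, and its mean $\bar r^2=\bar P-1/N_A$ is of order $1/N$. For invariant Lipschitz functions $g$ and $\omega$, equation (3) gives
$$\gamma_2\int g\,\omega\,(r^2-\bar r^2)=\int\omega\,\Gamma(g,P)+\int g\,\Gamma(\omega,P).\tag{A1}$$
By (8), $|\Gamma(\omega,P)|\le Cr\operatorname{Lip}(\omega)$.

**Step 1: reduction to a weighted inequality.** By permutation symmetry, $F_N$ has zero gradient and a scalar Hessian at $x^*$. The $C^3$ bound then makes
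$$\omega_N=\big(F_N-F_N(x^*)\big)/r^2$$
uniformly Lipschitz. These functions converge uniformly to $F/r^2$, so $\omega_N\ge c/2$ for large $N_B$.

Since $\int F_N=0$, we have $F_N(x^*)=-\int\omega_Nr^2$. With (2) this gives
$$F_N=\omega_N\,(r^2-\bar r^2)+O\big((r+N^{-1/2})/N\big).$$
Take a test function $f$ and a constant $f_0$. Put $g=f-f_0$ and $\mathcal D=\int\Gamma(f,P)$. The integrand of $\mathcal D$ is nonnegative, so (A1) gives
$$\gamma_2\int fF_N\ \ge\ \frac c2\,\mathcal D-C\int(r+N^{-1/2})\,|g|.\tag{A2}$$
It remains to bound the last integral by $CN^{-1/2}\mathcal D$, uniformly in $f$.

**Step 2: isoperimetry.** Put $q=x_{N_A}(x_1-x_{N_A})$. The term $(i,j)=(1,N_A)$ of (4) shows that $q\,|\nabla_xf|\le C\,\Gamma(f,P)$. Considering separately $r\le1/(2N_A)$ and $r>1/(2N_A)$, we also find
$$q\le Cr,\qquad r\le C(q+r^2).\tag{A3}$$

For $N_B>N_A$, the probability measure $\nu\propto q\,\pi$ is log-concave on the ordered simplex, by (1). From (2), (A3) and Hölder's inequality, $\int q$ is of order $N^{-1/2}$ and $\int r^2d\nu\le C/N$.

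We use the following inequality of Kannan, Lovász and Simonovits, and of Bobkov [17]. If $\nu$ is a log-concave probability measure, $x^*$ is any point and $f_0$ is a $\nu$-median of $f$, then
$$\int|f-f_0|\,d\nu\le C\Big(\int\|x-x^*\|^2d\nu\Big)^{1/2}\int|\nabla f|\,d\nu .$$
With this choice of $f_0$,
$$\int q\,|g|\le CN^{-1/2}\mathcal D.\tag{A4}$$

**Step 3: removing the weight.** Almost everywhere, $|\Gamma(|g|,P)|\le\Gamma(f,P)$. Apply (A1) to $|g|$ with $\omega=1$:
$$\int r^2|g|\le\frac CN\Big(\mathcal D+\int|g|\Big).\tag{A5}$$
Apply it again with $\omega=(1-\sqrt N\,r)_+$. This function satisfies $1\le\omega+\sqrt Nr$, $\ \omega r^2\le r/\sqrt N$ and $\operatorname{Lip}(\omega)\le C\sqrt N$. Since $\gamma_2\bar r^2$ is bounded below, we get
$$\int|g|\le C\mathcal D+C\sqrt N\int r\,|g|.\tag{A6}$$
Combining (A3)–(A6),
$$\int r\,|g|\le CN^{-1/2}\mathcal D+CN^{-1/2}\int r\,|g| .$$
For large $N_B$ the last term is absorbed on the left. Then (A6) gives $\int|g|\le C\mathcal D$. The right side of (A2) is thus at least $(c/2-CN^{-1/2})\,\mathcal D\ge0$, for all test functions at once. ∎
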